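\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Prob}{\mathcal{M}_1(\mathbb{R}^d)}

\title{Characteristic Kernels and Convolution Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nishiyama and Fukumizu that a bounded,
continuous, and symmetric infinitely divisible density on $\Rd$ defines a
positive-definite and characteristic kernel. The proof rests on two observations
about convolution roots. First, Bessel's inequality for two vectors shows that
half of any zero of the characteristic function is again a zero, so that there
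are no zeros. Second, the density is consequently that of a difference of two
independent copies of a random vector, so that the quadratic forms of the kernel
are limits of integrals of squares. The only theorem of Fourier analysis that we
use is the uniqueness theorem for characteristic functions, and its proof is
included. The density need not be assumed bounded.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $k$ be a bounded and continuous positive-definite (p.d.) kernel on $\Rd$,
and let $\Prob$ be the set of Borel probability measures on $\Rd$. The
\emph{kernel mean} of $Q\in\Prob$ is the function
\begin{equation}\label{eq:mean}
m_Q(x)=\int k(x,y)\,dQ(y),\qquad x\in\Rd .
\end{equation}
It represents $Q$ in the reproducing kernel Hilbert space (RKHS) of $k$
\citep{Smola2007}, and it underlies methods for two-sample testing
\citep{Gretton2012}, density estimation \citep{Song2008}, and Bayesian inference
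\citep{Fukumizu2013}. When this representation loses no information about $Q$,
the kernel is called \emph{characteristic}
\citep{Fukumizu2004,Sriperumbudur2010}.

\citet[Theorem 3.3]{NF2016} found a large supply of such kernels. They proved
that $k(x,y)=\kappa(x-y)$ is p.d.\ and characteristic whenever $\kappa$ is a
bounded and continuous probability density function (pdf) of a symmetric
infinitely divisible distribution $P$. These \emph{convolutionally infinitely
divisible} (CID) kernels include the Gaussian, Laplace, Cauchy, $\alpha$-stable,
Student's $t$, and Mat\'ern kernels. The original proof is brief because it
invokes three theorems: the L\'evy--Khintchine formula
\citep[Theorem 8.1]{Sato1999}, the Bochner theorem, and the support criterion of
\citet[Theorem 9]{Sriperumbudur2010}.

We work instead with the convolution roots $P=P_n^{*n}$ that the definition of
infinite divisibility provides, and we use them twice:
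\begin{itemize}
\item[(i)] Roots of high order exclude zeros of the characteristic function
$\hat P$. If $\hat P(2w)=0$, then Bessel's inequality in $L^2(P_n)$ gives
$|\hat P(w)|\le 2^{-n/2}$, so that $\hat P(w)=0$ as well.
\item[(ii)] A root of order two gives positive definiteness. By (i) and symmetry,
$P$ is the law of $X-X'$ for independent $X,X'\sim P_2$, and a continuous pdf of
such a difference is always p.d.
\end{itemize}
The characteristic property follows on cancelling $\hat P$. None of the three
theorems above is needed. Nor do we need L\'evy's continuity theorem, or the
integrability and Fourier inversion of $\hat P$, which are the usual textbook
substitutes. Both (i) and (ii) have classical antecedents, the closest being the
doubling argument in \citet[Chapter IX]{Gnedenko1962}. Our contribution is the
shortened proof, not the facts established along the way.

Section~\ref{sec:prelim} fixes the terminology, and Section~\ref{sec:main}
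contains the proof. Section~\ref{sec:earlier} compares it with earlier arguments
and identifies what is borrowed from them. Appendix~\ref{app:uniqueness} recalls
the proof of the uniqueness theorem.

\section{Preliminaries: Kernel Means and Characteristic Functions}
\label{sec:prelim}

This section collects the definitions and the one classical theorem that we use.

A symmetric function $k:\Rd\times\Rd\to\mathbb{R}$ is a \emph{p.d.\ kernel} if
$\sum_{j,l}c_jc_l\,k(x_j,x_l)\ge0$ for all finite families of points $x_j\in\Rd$
and coefficients $c_j\in\mathbb{R}$. If $k$ is also bounded and continuous, then
the function \eqref{eq:mean} belongs to the RKHS of $k$. Since an RKHS is a space
of functions, equality of kernel means is pointwise equality.

\begin{Definition}[{\citealp[Definition 6]{Sriperumbudur2010}}]
A bounded and continuous p.d.\ kernel on $\Rd$ is \emph{characteristic} if
distinct measures in $\Prob$ have distinct kernel means.
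\end{Definition}

The convolution $Q*R$ of $Q,R\in\Prob$ is the law of the sum of two independent
random vectors with laws $Q$ and $R$. For a function $f$, we write
$(f*Q)(x)=\int f(x-y)\,dQ(y)$. If $f$ is a pdf of $R$, then $f*Q$ is a pdf of
$R*Q$.

The \emph{characteristic function} of $Q$ is
$\hat Q(w)=\int e^{iw^\top x}\,dQ(x)$, $w\in\Rd$. It is continuous, and
\[
\hat Q(0)=1,\qquad \hat Q(-w)=\overline{\hat Q(w)},\qquad
\widehat{Q*R}=\hat Q\,\hat R .
\]
We call $Q$ \emph{symmetric} if $Q(-B)=Q(B)$ for all Borel sets $B$. In that case
$\hat Q$ is real valued.

\begin{Theorem}[{uniqueness; \citealp[Theorem 9.5.1]{Dudley2002}}]
\label{thm:uniqueness}
If $Q,R\in\Prob$ and $\hat Q=\hat R$, then $Q=R$.
\end{Theorem}

\section{Characteristic Kernels and Convolution Roots}\label{sec:main}

We first exclude zeros of the characteristic function (Section~\ref{sec:zeros})
and then deduce the theorem (Section~\ref{sec:cid}).

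\subsection{Halving of Zeros}\label{sec:zeros}

\begin{Definition}[{\citealp[Definition 7.1]{Sato1999}}]
A measure $P\in\Prob$ is \emph{infinitely divisible} if it has a convolution root
of each order $n\ge1$, that is, a measure $P_n\in\Prob$ with $P_n^{*n}=P$.
\end{Definition}

Thus $\hat P=(\hat P_n)^n$. We fix any choice of roots. They are not assumed to
be symmetric or to have pdfs.

\begin{Lemma}\label{lem:zeros}
If $P\in\Prob$ is infinitely divisible, then $\hat P$ has no zeros.
\end{Lemma}

\begin{proof}
Suppose that $\hat P(2w)=0$. Then $\hat P_n(2w)=0$, which says that
$e^{iw^\top x}$ and $e^{-iw^\top x}$ are orthonormal in $L^2(P_n)$. Bessel's
inequality for the constant function $1$ gives $2|\hat P_n(w)|^2\le1$. Hence
$|\hat P(w)|\le2^{-n/2}$ for every $n$, and $\hat P(w)=0$. Repeated halving now
produces zeros tending to the origin, which is impossible because $\hat P$ is
continuous and $\hat P(0)=1$.
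\end{proof}

\subsection{CID Kernels}\label{sec:cid}

The following is Theorem 3.3 of \citet{NF2016}, with boundedness moved from the
hypotheses to the conclusion.

\begin{Theorem}\label{thm:main}
Let $\kappa$ be a continuous pdf of a symmetric infinitely divisible distribution
$P$ on $\Rd$. Then $k(x,y)=\kappa(x-y)$ is a bounded, p.d., and characteristic
kernel.
\end{Theorem}

\begin{proof}
1. \emph{$P$ is the law of a difference.} The function $\hat P$ is real and
continuous, equals $1$ at the origin, and has no zeros by Lemma~\ref{lem:zeros}.
It is therefore positive, and so
\[
\hat P=|\hat P|=|\hat P_2|^2 .
\]
The right-hand side is the characteristic function of $X-X'$, where $X,X'\sim P_2$
are independent. By Theorem~\ref{thm:uniqueness}, $X-X'$ has the pdf $\kappa$.

2. \emph{$k$ is p.d.\ and bounded.} Let $u$ be the uniform pdf on the ball
$\{\|x\|\le\varepsilon\}$, and let $g=u*P_2$, which is a bounded pdf. Since $u$ is
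even, Fubini's theorem and step 1 give, for all $x,y\in\Rd$,
\[
\int g(x-z)\,g(y-z)\,dz=\mathbb{E}\big[(u*u)(x-y-(X-X'))\big]=(u*u*\kappa)(x-y).
\]
As $\varepsilon\to0$, this tends to $\kappa(x-y)$, because $\kappa$ is continuous
and $u*u$ is a pdf supported in $\{\|x\|\le2\varepsilon\}$. Hence $k$ is symmetric
and
\[
\sum_{j,l}c_jc_l\,k(x_j,x_l)
=\lim_{\varepsilon\to0}\int\Big(\sum_j c_j\,g(x_j-z)\Big)^2dz\;\ge\;0 .
\]
Taking the points $x,0$ and the coefficients $1,-1$ gives
$0\le\kappa(x)\le\kappa(0)$.

3. \emph{$k$ is characteristic.} The kernel mean $m_Q=\kappa*Q$ is a pdf of $P*Q$.
Thus $m_Q=m_R$ implies $\hat P\hat Q=\hat P\hat R$. Since $\hat P>0$, we obtain
$\hat Q=\hat R$, and $Q=R$ by Theorem~\ref{thm:uniqueness}.
\end{proof}

One might hope to omit Lemma~\ref{lem:zeros} and to read positive definiteness off
the identity $P=P_2*P_2$. However, step 2 needs the difference $X-X'$, whereas this
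identity concerns the sum $X+X'$. The next example, which is not used in the proof,
shows that no finite number of roots would suffice for either conclusion.

\begin{Example}[finitely many roots]\label{ex:finite}
Let $d=1$ and $n\ge2$. The Fej\'er pdf $F(x)=(1-\cos x)/(\pi x^2)$ has the
characteristic function $\Delta(w)=\max\{1-|w|,0\}$. Hence
$q(x)=F(x)(1+\cos(2x+\pi/n))$ is a pdf with the characteristic function
\[
\hat q(w)=\Delta(w)+\tfrac12e^{i\pi/n}\Delta(w+2)+\tfrac12e^{-i\pi/n}\Delta(w-2).
\]
At each $w$, at most one of the three terms is nonzero. The bounded and continuous
pdf $\kappa=q^{*n}$ therefore satisfies
\[
\hat\kappa(w)=\Delta(w)^n-2^{-n}\big(\Delta(w+2)^n+\Delta(w-2)^n\big).
\]
This function is even, so $\kappa$ is symmetric. It is not p.d., since otherwise
the left-hand side of
\[
\lim_{T\to\infty}\frac1T\int_0^T\!\!\int_0^T\kappa(x-y)\cos(2x-2y)\,dx\,dy
=\hat\kappa(2)=-2^{-n}
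\]
would be nonnegative. Moreover, the distinct pdfs $F(x)$ and $F(x)(1+\cos4x)$ have
the same convolution with $\kappa$, because their characteristic functions agree on
$[-3,3]$ and $\hat\kappa$ vanishes elsewhere. For $n=N!$, the pdf $\kappa$ has
convolution roots of all orders up to $N$.
\end{Example}

\section{Connection to Earlier Proofs}\label{sec:earlier}

We compare the proof with that of \citet{NF2016} and with the shortest alternative
known to us, which is assembled from textbook results. Each has three tasks.

\begin{itemize}
\item \emph{Absence of zeros.} \citet{NF2016} obtain $\hat P>0$ from the
L\'evy--Khintchine formula. The statement of Lemma~\ref{lem:zeros} is classical
\citep[Lemma 7.5]{Sato1999}, and \citet[Proposition 10]{Vollmer2026} apply it to
CID kernels. Its usual proof symmetrizes the roots and applies L\'evy's continuity
theorem to $|\hat P|^{2/n}$. The more elementary proof in
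\citet[Chapter IX]{Gnedenko1962} also symmetrizes. It derives the inequality
\[
1-|\hat P_n(2w)|^2\le4\big(1-|\hat P_n(w)|^2\big)
\]
and uses it to double, again and again, an interval free of zeros. The idea of
comparing $w$ with $2w$ comes from that argument. We run it backward from a zero,
where the two exponentials are exactly orthogonal. Bessel's inequality then replaces
both the symmetrization and the doubling estimate. The bound that it gives is a
special case of the known inequality $2|\hat Q(w)|^2\le1+|\hat Q(2w)|$.

\item \emph{Positive definiteness.} The standard argument writes $\kappa$ as the
Fourier transform of the measure $(2\pi)^{-d}\hat P(w)\,dw$. This requires a proof
that $\hat P$ is integrable, or a regularization of the inversion integral
\citep[Chapter I, Corollary 1.26]{SteinWeiss1971}; the point is left implicit by
\citet{NF2016}. We use the root $P_2$ instead and never integrate $\hat P$. That
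autocorrelations are p.d.\ is classical, and for a semigroup of symmetric transition
densities, step 2 reduces to the familiar use of the Chapman--Kolmogorov equation.
The identity $\hat P=|\hat P_2|^2$ makes this idea available without constructing a
semigroup or a pdf of $P_2$.

\item \emph{Injectivity.} \citet{NF2016} apply the support criterion of
\citet[Theorem 9]{Sriperumbudur2010}. When $\hat P$ has no zeros, the standard
deconvolution argument of step 3 suffices. Here our proof coincides with the
textbook one.
\end{itemize}

The saving is thus large relative to the results on which the original proof
depends. Relative to the textbook alternative it is smaller, and it lies in the
first two tasks. Example~\ref{ex:finite} adapts the classical use of triangular
characteristic functions as counterexamples \citep[Section XV.2]{Feller1971}. See
\citet{Norvidas2022} for other differences between finite and infinite divisibility.

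\section{Conclusion}

We derived the theorem of Nishiyama and Fukumizu, in every dimension and without a
boundedness assumption, from the definition of infinite divisibility. Roots of high
order show that the characteristic function is positive, and a root of order two
exhibits the kernel as a limit of $L^2$ inner products. Beyond elementary
integration theory and the intermediate value theorem, the proof uses only Bessel's
inequality for two vectors and the uniqueness of characteristic functions.

\appendix

\section{Uniqueness of Characteristic Functions}\label{app:uniqueness}

For completeness, we recall the standard proof of Theorem~\ref{thm:uniqueness} by
Gaussian smoothing \citep[Section 9.5]{Dudley2002}. Let $Y\sim Q$, and let $Z$ be an
independent standard Gaussian vector, so that
$\mathbb{E}[e^{iv^\top Z}]=e^{-\|v\|^2/2}$. By Fubini's theorem, the pdf of
$Y+\varepsilon Z$ at $x$ is
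\[
(2\pi\varepsilon^2)^{-d/2}\int e^{-\|y-x\|^2/(2\varepsilon^2)}\,dQ(y)
=(2\pi\varepsilon^2)^{-d/2}\,
\mathbb{E}\big[e^{-ix^\top Z/\varepsilon}\,\hat Q(Z/\varepsilon)\big].
\]
Hence $\hat Q$ determines
$\int f\,dQ=\lim_{\varepsilon\to0}\mathbb{E}[f(Y+\varepsilon Z)]$ for every bounded
and continuous $f$. Taking $f(x)=\max\{1-j\operatorname{dist}(x,C),0\}$ and letting
$j\to\infty$ recovers $Q(C)$ for each nonempty closed set $C$, and these values
determine $Q$. \qed

\end{document}
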